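\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,margin=2.3cm,includeheadfoot]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\title{Schedule Rigidity and the Structure of the\\ Sequential-Innovation Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\sir}{\mathrm{sir}}
\newcommand{\lesir}{\leq_{\sir}}
\newcommand{\equivsir}{\equiv_{\sir}}
\newcommand{\leT}{\leq_{\mathrm T}}
\newcommand{\eqT}{\equiv_{\mathrm T}}
\newcommand{\zeroSeq}{\overline{0}}
\newcommand{\MLR}{\mathrm{MLR}}
\newcommand{\RI}{\mathrm{RI}}
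\newcommand{\res}{\mathbin{\upharpoonright}}

\begin{document}
\maketitle

\begin{abstract}
A binary sequence is sequential-innovation reducible to another if it records
the errors that a computable predictor makes on that source along a computable
schedule. We give a short proof of Leshem's structural theorem for the
resulting degrees. The main tool is a rigidity lemma: if the source is
reservoir-immune, then the output determines the schedule up to finitely many
terms. Together with one elementary Martin--L\"of test, this removes van
Lambalgen's theorem and the fusion construction from the proof. It also shows
that the failure of joins and the embeddings of computable partial orders occur
below every reservoir-immune source, whether or not it is random.
\end{abstract}

\section{Introduction}

A truth-table reduction may combine its oracle bits in any way. A
sequential-innovation reduction must first guess a source bit from the earlier
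ones, and may then report only whether the guess was wrong. Following
Leshem~\cite{Leshem}, we write $Y\lesir X$, and call $Y$ a \emph{trace} of $X$,
if
\begin{equation}\label{eq:trace}
  Y(n)=X(s(n))\oplus P(X\res s(n))
\end{equation}
for all $n$, where the \emph{predictor} $P:2^{<\omega}\to\{0,1\}$ is total
computable and the \emph{schedule} $s:\omega\to\omega$ is computable and
strictly increasing. The degrees of this reducibility are the \emph{SIR
degrees}. The class $\RI$ of \emph{reservoir-immune} reals consists of the
sources on which no predictor is correct along an entire schedule. This is a
binary, computable form of evasion in the sense of Blass~\cite{Blass};
computable evasion in Baire space is studied in~\cite{OVT}.

Our purpose is to give a simpler proof of the following result
\cite[Theorem~1.1]{Leshem}. Here $\sigma^kX(n)=X(n+k)$ is the $k$-fold shift,
$X^*=X\oplus\zeroSeq$ is $X$ interleaved with zeros, $\mu_p$ is Bernoulli
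measure, and $\MLR$ is the class of fair-coin Martin--L\"of-random reals.

\begin{theorem}[Leshem's structural theorem]\label{thm:main}
Let $\mathcal U_\sir$, the \emph{spine}, be the cone of SIR degrees above the
computable degree. Let $\mathcal I_\RI$ and $\mathcal R_\sir$ be the sets of SIR
degrees of members of $\RI$ and $\MLR$, respectively.
\begin{enumerate}[label=(\roman*)]
\item We have
${\lesir}\subsetneq{\leq_{tt}}\subsetneq{\leq_{wtt}}\subsetneq{\leT}$. These
inclusions induce surjections
$\mathcal D_\sir\twoheadrightarrow\mathcal D_{tt}\twoheadrightarrow
\mathcal D_{wtt}\twoheadrightarrow\mathcal D_{\mathrm T}$ of degree structures,
of which the first is not injective.
\item The spine is an upper semilattice order-isomorphic to $\mathcal D_{tt}$,
and each truth-table degree has a unique greatest SIR degree. The SIR degrees of
c.e.\ sets lie on the spine and are closed under joins.
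\item $\mathcal D_\sir$ is the disjoint union of $\mathcal U_\sir$ and
$\mathcal I_\RI$. Both $\mathcal I_\RI$ and $\mathcal R_\sir$ are downward
closed, and $\mathcal R_\sir\subsetneq\mathcal I_\RI$. Inside every basic
cylinder there is a perfect null Cantor subset of $\RI\setminus\MLR$.
\item Let $B\in\MLR$ and $A\lesir B$. If $A\eqT B$, then $A\equivsir\sigma^kB$
for exactly one $k$. Otherwise $A<_{\mathrm T}B$, and $(\mathbb Q,<)$ embeds
into the open SIR interval from $A$ to $B$, with representatives in $\MLR$. The
even and odd columns of $B$ are SIR-incomparable and have no join.
\item If $X\in\RI$, then $X^*\equiv_{tt}X$ and $X<_\sir X^*$. The SIR degree of
$X^*$ lies on the spine and is the greatest one in $\deg_{tt}(X)$. If $R$ is
$2$-random, then the SIR cone below $\emptyset'\oplus R$ contains the degrees of
all c.e.\ sets, a family of random degrees incomparable with all of those, and
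the lifts of this family above $\emptyset'$ (Theorem~\ref{thm:bridge} describes
the families precisely).
\item Let $p\in(0,1)$ be computable, and let $X$ have a
$\mu_p$-Martin--L\"of-random trace. Then each computable countable partial order
embeds strictly below $\deg_\sir(X)$, with $\mu_p$-Martin--L\"of-random
representatives.
\end{enumerate}
\end{theorem}

The proof in~\cite{Leshem} is the only earlier one that we know. It obtains its
embeddings by separating Turing degrees, using fair-coin, Bernoulli, and
relativized forms of van Lambalgen's theorem. Its no-join argument also passes
through Turing degrees, and its perfect set is built by fusion against a list of
dense open requirements and a dense Martin--L\"of test.

We compare schedules instead. If two reductions from $X$ produce the same output
bit at different source positions, then the earlier reduction predicts the
source bit read by the later one. For $X\in\RI$ this can happen only finitely
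often (Lemma~\ref{lem:rigid}). The uniqueness of the shift, the absence of a
join, and a single embedding that serves for both (iv) and (vi) follow with no
use of measure. One test (Lemma~\ref{lem:guess}) then shows that
Bernoulli-random reals are reservoir-immune and that their columns are Turing
independent. In particular, a biased coin almost surely produces a member of
$\RI\setminus\MLR$, so the perfect set needs no construction. As a by-product we
answer \cite[Problem~6.6]{Leshem}, which asks how much of (iv) holds for
arbitrary reservoir-immune sources (Remark~\ref{rem:beyond}).

Several ingredients are not new. The elementary arguments of
Sections~\ref{sec:model} and~\ref{sec:spine} are Leshem's, in condensed form. So
are the coding of orders by unions of columns and the use of shifts as common
upper bounds. The rigidity lemma generalizes the argument that separates
consecutive shifts in the proof of \cite[Theorem~6.4]{Leshem}. It is also
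analogous to the $m$-rigidity used by Cintioli~\cite{Cintioli}, which requires
every many-one autoreduction to be eventually the identity.
Lemma~\ref{lem:guess} adapts the familiar proof that random reals are not
autoreducible; see~\cite{EMV}.

Besides basic computability and measure theory, we quote three textbook facts.
\begin{enumerate}[label=(F\arabic*)]
\item The inclusions ${\leq_{tt}}\subseteq{\leq_{wtt}}\subseteq{\leT}$ are
strict~\cite{Odifreddi}.
\item In every member of $\MLR$, the frequency of ones tends to
$1/2$~\cite{Nies}.
\item A set computable both from $\emptyset'$ and from a $2$-random real is
computable~\cite{DH,Nies}.
\end{enumerate}
Facts (F1) and (F3) are quoted in~\cite{Leshem} as well. We use (F3) only for
the Turing version of the incomparability in (v).

Section~\ref{sec:model} fixes notation. Section~\ref{sec:spine} proves (i),
(ii), the partition in (iii), and the first half of (v).
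Section~\ref{sec:rigid} develops rigidity, and Section~\ref{sec:random} deduces
the remaining assertions.

\section{Traces and schedules: definitions and basic rules}\label{sec:model}

On bits, $\oplus$ is addition modulo $2$; on reals, it is interleaving. We
identify a schedule $s$ with its range $S$, which is an infinite computable set,
and likewise $t$ with $T$. The real $n\mapsto X(s(n))$ is written $X\res S$.
``Almost all'' means all but finitely many, and $S\subseteq^*T$ means that
$S\setminus T$ is finite.

\begin{definition}[Reduction via a schedule]
For a predictor $P$, put $I_P^X(n)=X(n)\oplus P(X\res n)$. We say that
$Y\lesir X$ \emph{via} $s$ if, for some predictor $P$, equation
\eqref{eq:trace} holds for all $n$; that is, $Y=I_P^X\res S$.
\end{definition}

Equation~\eqref{eq:trace} is a truth-table reduction, and its tables
$\tau b\mapsto b\oplus P(\tau)$ are exactly those allowed in
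\cite[Definition~2.8]{Leshem}. Since $s(n)$ computably determines $n$, we may
specify $P$ by a total algorithm whose inputs are $n$ and a string of length
$s(n)$, setting $P=0$ at other lengths. Since $P$ can be altered on finitely
many strings, \emph{it suffices to verify \eqref{eq:trace} for almost all $n$}.

\begin{lemma}[Composition, inversion, and projection]\label{lem:rules}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $Y\lesir X$ via $s$ and $Z\lesir Y$ via $t$, then $Z\lesir X$ via
$s\circ t$.
\item If $Y\lesir X$ via the identity, then $Y\equivsir X$.
\item If $S\subseteq T$ are schedules, then $X\res S\lesir X\res T$.
\end{enumerate}
In particular, $\lesir$ is a preorder.
\end{lemma}

\begin{proof}
For (i), let $P$ and $Q$ be the two predictors. Then
\[
 Z(n)=X(s(t(n)))\oplus P(X\res s(t(n)))\oplus Q(Y\res t(n)),
\]
and \eqref{eq:trace} is a total algorithm for obtaining $Y\res t(n)$ from
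$X\res s(t(n))$. For (ii), we have $X(n)=Y(n)\oplus P(X\res n)$, and recursion
on this equation is a total algorithm for obtaining $X\res n$ from $Y\res n$.
For (iii), use the zero predictor and schedule the ranks in $T$ of the elements
of $S$.
\end{proof}

\section{Reservoirs, the spine, and classical reducibilities}\label{sec:spine}

Reservoir immunity is formally defined in~\cite{Leshem} by requiring every
$I_P^X$ to be bi-immune. This agrees with the description in the introduction.

\begin{proposition}[Reservoirs]\label{prop:reservoir}
We have $X\notin\RI$ if and only if $\zeroSeq\lesir X$. In that case
$Y\leq_{tt}X$ implies $Y\lesir X$.
\end{proposition}

\begin{proof}
Infinite c.e.\ sets have infinite computable subsets. Hence $I_P^X$ fails to be
bi-immune exactly when it is constant on some schedule. Replacing $P$ by $1-P$
if necessary makes the constant $0$. This proves the equivalence.

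Now suppose that, for all $n$,
\[
 0=X(s(n))\oplus P(X\res s(n)),\qquad Y(n)=g(n,X\res u(n)),
\]
where $g$ and $u$ are total computable. Pass to a computable subsequence of $s$
so that $s(n)\geq u(n)$, and add the two equations.
\end{proof}

\begin{theorem}[Spine, partition, and padding]\label{thm:spine}
Clause (ii) of Theorem~\ref{thm:main} holds, as do the assertions about $X^*$
in clause (v). The set $\mathcal I_\RI$ is the complement of the spine and is
downward closed.
\end{theorem}

\begin{proof}
A c.e.\ set, finite or infinite, is constant on some schedule, and so is every
$X^*$. All these reals therefore lie above $\zeroSeq$. By
Proposition~\ref{prop:reservoir}, the computable reals form one degree, and
$\mathcal I_\RI$ is the complement of the cone $\mathcal U_\sir$ above it. Thus
$\mathcal I_\RI$ is downward closed.

By the same proposition, $\deg_\sir(X)\mapsto\deg_{tt}(X)$ is an order
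embedding of the spine. It is onto because $X^*\equiv_{tt}X$. If $X$ and $Y$
are on the spine, then so is $X\oplus Y$, which is therefore their join there.
The spine is upward closed, so this is also their join in $\mathcal D_\sir$. It
is c.e.\ when $X$ and $Y$ are.

Finally, each $Y\equiv_{tt}X$ satisfies $Y\lesir X^*$, so $X^*$ has the
greatest SIR degree in $\deg_{tt}(X)$. If $X\in\RI$, downward closure rules out
$X^*\lesir X$.
\end{proof}

\begin{corollary}[The hierarchy of reducibilities]
Clause (i) of Theorem~\ref{thm:main} holds.
\end{corollary}

\begin{proof}
The inclusions induce the surjections, and the last two inclusions are strict by
(F1). Take any $X\in\RI$; by Lemma~\ref{lem:guess} below, a random real will do.
Then $X\equiv_{tt}X^*$ and $X<_\sir X^*$. So the first inclusion is strict and
the first surjection is not injective.
\end{proof}

\section{Schedule rigidity below reservoir-immune sources}\label{sec:rigid}

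On the spine, an output bit can be postponed to a later source position. A
reservoir-immune source permits this only finitely often.

\begin{lemma}[Schedule rigidity]\label{lem:rigid}
If $X\in\RI$ and $Y\lesir X$ via both $s$ and $t$, then $s(n)=t(n)$ for almost
all $n$.
\end{lemma}

\begin{proof}
Otherwise, by symmetry, we may assume that the computable set
$D=\{s(n):t(n)<s(n)\}$ is infinite. Equating the two expressions for $Y(n)$,
with predictors $P$ and $Q$, gives
\[
 X(s(n))=P(X\res s(n))\oplus X(t(n))\oplus Q(X\res t(n)).
\]
When $t(n)<s(n)$, the right side is a total computable function of $n$ and
$X\res s(n)$. So some predictor is correct throughout $D$, contrary to
$X\in\RI$.
\end{proof}

\begin{corollary}[Comparison of traces]\label{cor:compare}
Let $X\in\RI$, let $Y\lesir X$ via $s$, and let $Z\lesir X$ via $t$. If
$Y\lesir Z$, then $S\subseteq^*T$, and $s(n)\geq t(n)$ for almost all $n$.
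\end{corollary}

\begin{proof}
If $Y\lesir Z$ via $u$, then $Y\lesir X$ via $t\circ u$. Hence $s(n)=t(u(n))$
for almost all $n$, and $u(n)\geq n$.
\end{proof}

Note that $\sigma^kX\lesir X$ via $n\mapsto n+k$. Also, a schedule $S$ that
omits exactly $k$ numbers satisfies $s(n)=n+k$ for almost all $n$.

\begin{theorem}[Schedule dichotomy]\label{thm:dichotomy}
Let $X\in\RI$ and $A=I_P^X\res S$.
\begin{enumerate}[label=(\roman*)]
\item If $S$ is cofinite, then $A\equivsir\sigma^kX$ for exactly one $k$.
\item If $S$ is coinfinite, then every computable countable partial order embeds
into the open SIR interval from $A$ to $X$, with representatives of the form
$I_P^X\res T$ for schedules $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), put $k=|\omega\setminus S|$, $\rho=X\res k$, and $Y=\sigma^kX$. For
almost all $n$,
\[
 A(n)=Y(n)\oplus P\bigl(\rho^\frown(Y\res n)\bigr).
\]
So $A\lesir Y$ via the identity, and $A\equivsir Y$ by
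Lemma~\ref{lem:rules}(ii). By Corollary~\ref{cor:compare},
$\sigma^jX\lesir\sigma^\ell X$ implies $j\geq\ell$, which gives uniqueness.

For (ii), split $\omega\setminus S$ computably into infinite columns
$C_0,C_1,\ldots$. For computable $F\subseteq\omega$, put
\[
 Z_F=I_P^X\res\Bigl(S\cup\bigcup_{i\in F}C_i\Bigr).
\]
Lemma~\ref{lem:rules}(iii) and Corollary~\ref{cor:compare} show that
$Z_F\lesir Z_G$ exactly when $F\subseteq G$. Moreover $Z_\varnothing=A$ and
$Z_\omega=I_P^X\equivsir X$. Given a computable partial order $\preceq$ on a
computable subset of $\omega$, let $F(a)=\{b+1:b\preceq a\}$. These sets are
computable and nonempty, they omit $0$, and $F(a)\subseteq F(c)$ exactly when
$a\preceq c$. Thus $a\mapsto\deg_\sir(Z_{F(a)})$ is the required embedding.
\end{proof}

\begin{theorem}[Columns without a join]\label{thm:nojoin}
If $X\in\RI$, then the columns $X_0(n)=X(2n)$ and $X_1(n)=X(2n+1)$ have no join
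in $\mathcal D_\sir$. In particular, they are incomparable.
\end{theorem}

\begin{proof}
Every shift $\sigma^mX$ is a common upper bound. Indeed, the zero predictor and
the schedule $n\mapsto\max(n,2n+i-m)$ produce $X_i(n)$ from $\sigma^mX$ for all
$n\geq m$.

Suppose that $J$ is a join. Then $J\lesir X$ via some $s$.
Corollary~\ref{cor:compare}, applied to $X_0,X_1\lesir J$, shows that $S$
contains almost all even and almost all odd numbers. So there is a $k$ with
$s(n)=n+k$ for almost all $n$. But $J\lesir\sigma^{k+1}X$, so the same corollary
gives $s(n)\geq n+k+1$ for almost all $n$, a contradiction.
\end{proof}

\section{Random, Bernoulli, and c.e.\ sources}\label{sec:random}

Fix a computable $p\in(0,1)$. A \emph{$\mu_p$-test relative to $Z$} is a
uniformly $\Sigma^0_1(Z)$ sequence of classes $V_m$ with
$\mu_p(V_m)\leq2^{-m}$. A real is \emph{$\mu_p$-random relative to $Z$} if it
avoids $\bigcap_mV_m$ for every such test. The fair-coin measure is
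$\lambda=\mu_{1/2}$, and $2$-random means $\lambda$-random relative to
$\emptyset'$.

\begin{lemma}[Conservation]\label{lem:conserve}
If $R$ is $\mu_p$-random relative to $Z$, then so is $R\res S$ for every
schedule $S$. If $R\in\MLR$, then all traces of $R$ are in $\MLR$.
\end{lemma}

\begin{proof}
The map $X\mapsto X\res S$ preserves $\mu_p$. The map $X\mapsto I_P^X$ permutes
the strings of each length, by the recursion in Lemma~\ref{lem:rules}(ii), and
so preserves $\lambda$. Both maps are total and computable, so they pull tests
back to tests.
\end{proof}

\begin{lemma}[No guessing along a schedule]\label{lem:guess}
Let $R$ be $\mu_p$-random relative to $Z$, and let $D$ be a schedule. No machine
with oracles $Z$ and $R$ outputs $R(n)$ on every input $n\in D$ while querying
$R$ only within $\{i:i<n\text{ or }i\notin D\}$. Consequently:
\begin{enumerate}[label=(\roman*)]
\item $R\in\RI$;
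\item if $S,T$ are schedules and $R\res S\leT Z\oplus(R\res T)$, then
$S\subseteq^*T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that there is such a machine, and make it diverge whenever it attempts a
forbidden query. Write $D=\{d_0<d_1<\cdots\}$. Let $V_m$ consist of the $X$ such
that, with oracles $Z$ and $X$, the machine outputs $X(d_i)$ on input $d_i$ for
all $i<m$. These classes are uniformly $\Sigma^0_1(Z)$ and contain $R$. Once the
bits of $X$ outside $D$ are fixed, membership in $V_m$ determines
$X(d_0),\ldots,X(d_{m-1})$ one after another. By Fubini's theorem,
$\mu_p(V_m)\leq\max(p,1-p)^m$. For a sufficiently large constant $N$, the
sequence $(V_{Nm})_m$ is thus a test capturing $R$, a contradiction.

A predictor queries only positions below $n$, which gives (i). For (ii), if
$S\setminus T$ were infinite, we could take $D=S\setminus T$.
\end{proof}

The next theorem completes clause (iii).

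\begin{theorem}[Perfect sets from a biased coin]\label{thm:perfect}
Every basic cylinder $[\rho]$ contains a perfect $\lambda$-null Cantor subset of
$\RI\setminus\MLR$. The set $\mathcal R_\sir$ is downward closed and properly
contained in $\mathcal I_\RI$.
\end{theorem}

\begin{proof}
Let $H$ be the Borel set of $\mu_{1/3}$-random reals whose frequency of ones
tends to $1/3$. By the strong law of large numbers, $\mu_{1/3}(H)=1$. By
Lemma~\ref{lem:guess}(i) and (F2), $H\subseteq\RI\setminus\MLR$; in particular,
$\lambda(H)=0$. By inner regularity, $H\cap[\rho]$ has a closed subset of
positive $\mu_{1/3}$-measure. This closed set is uncountable, so it contains a
Cantor set.

Lemmas~\ref{lem:conserve} and~\ref{lem:guess}(i) show that $\mathcal R_\sir$ is
a downward-closed subset of $\mathcal I_\RI$. By Lemma~\ref{lem:conserve}, it
omits the degree of every member of $H$.
\end{proof}

\begin{theorem}[Random intervals and Bernoulli universality]\label{thm:random}
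Clauses (iv) and (vi) of Theorem~\ref{thm:main} hold.
\end{theorem}

\begin{proof}
For (iv), we have $B\in\RI$, so Theorem~\ref{thm:nojoin} gives the assertion
about columns. Write $A=I\res S$, where $I=I_P^B$ is random and $I\eqT B$. If
$S$ is cofinite, then Theorem~\ref{thm:dichotomy}(i) gives a unique $k$ with
$A\equivsir\sigma^kB$, and hence $A\eqT B$. If $S$ is coinfinite, then
$I\nleq_{\mathrm T}A$ by Lemma~\ref{lem:guess}(ii), so $A<_{\mathrm T}B$. In
this case Theorem~\ref{thm:dichotomy}(ii) embeds $(\mathbb Q,<)$ into the open
interval, and the representatives are random by Lemma~\ref{lem:conserve}.

For (vi), let $R\lesir X$ be $\mu_p$-random, so that $R\in\RI$. Apply
Theorem~\ref{thm:dichotomy}(ii) to $R$, with the zero predictor and the schedule
of even numbers. The embedded degrees are strictly below $R$, and hence strictly
below $X$. Their representatives $R\res T$ are $\mu_p$-random by
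Lemma~\ref{lem:conserve}.
\end{proof}

It remains to prove the second half of clause (v). Split $\omega$ computably
into infinite columns $C_0,C_1,\ldots$, and put
$R_F=R\res\bigcup_{i\in F}C_i$ for nonempty computable $F$. Thus $R_\omega=R$.

\begin{theorem}[The mixed bridge]\label{thm:bridge}
Let $R$ be $2$-random, let $W$ be c.e., and let $F,G$ be nonempty computable
sets.
\begin{enumerate}[label=(\roman*)]
\item $R_F$ is $2$-random, and
$W\lesir\emptyset'\lesir\emptyset'\oplus R_F\lesir\emptyset'\oplus R$.
\item If $\leq$ denotes either $\lesir$ or $\leT$, then
\[
 F\subseteq G\iff R_F\leq R_G\iff R_F\leq\emptyset'\oplus R_G
 \iff\emptyset'\oplus R_F\leq\emptyset'\oplus R_G.
\]
\item $R_F$ and $W$ are SIR-incomparable. If $W$ is noncomputable, they are also
Turing incomparable.
\end{enumerate}
\end{theorem}

\begin{proof}
The reals $\emptyset'$ and $\emptyset'\oplus R_G$ lie on the spine, so every
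real truth-table reducible to one of them is SIR-reducible to it. Together with
Lemmas~\ref{lem:conserve} and~\ref{lem:rules}(iii), this gives (i), and it gives
all the reductions in (ii) when $F\subseteq G$. Conversely, each of those
reductions implies $R_F\leT\emptyset'\oplus R_G$. Lemma~\ref{lem:guess}(ii) with
$Z=\emptyset'$ then gives $F\subseteq G$.

For (iii), Lemma~\ref{lem:guess} shows that $\emptyset'$ does not compute
$R_F$, so neither does $W$. In the other direction, $W\lesir R_F$ is impossible
because $W$ is on the spine and $R_F\in\RI$. Finally, if $W\leT R_F$, then $W$
is computable by (F3).
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}[Beyond random sources]\label{rem:beyond}
Section~\ref{sec:rigid} gives the positive part of the answer to
\cite[Problem~6.6]{Leshem}. Let $X\in\RI$. Its even and odd columns have no
join, and its shifts form a strictly descending chain. Only shift degrees lie
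between $\sigma^kX$ and $X$, since Corollary~\ref{cor:compare} forces an
intermediate trace to have a cofinite schedule. A trace $A<_{\mathrm T}X$ has a
coinfinite schedule, so $(\mathbb Q,<)$ embeds between $A$ and $X$.

However, a trace $A\eqT X$ need not have the SIR degree of a shift. Build $X$ by
concatenating the blocks $000$, $001$, $010$, and $111$, treating the countably
many pairs $(P,S)$ in turn. Given a finite concatenation, pad it with zeros to a
string $\eta$ with $|\eta|\in S$. Both $\eta0$ and $\eta1$ extend to
concatenations of blocks, so we can make $P$ wrong at position $|\eta|$. The
resulting $X$ is reservoir-immune. The first bit of each block is the product of
the other two, so $A=X\res\{n:3\nmid n\}$ satisfies $A\equiv_{tt}X$. By
Corollary~\ref{cor:compare}, no shift of $X$ is SIR-reducible to $A$.
\end{remark}

\section{Conclusion}

The two regions of the SIR degrees differ in whether an output can be delayed.
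On the spine any computable delay is available, and the reducibility becomes
truth-table reducibility. Below a reservoir-immune source each trace has an
essentially unique schedule, and this accounts for the shift chain, the
embeddings, and the missing join. In the interval dichotomy, the role of
Martin--L\"of randomness is to keep the traces random and to make the Turing
degree drop whenever the schedule omits infinitely many positions.

\end{document}
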